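# DEPENDENCE OF THE INDEX ON THE LOSS IN THE SINGLE-INDEX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-index models are fitted with quantile, expectile and composite losses, and each loss may have its own index and link. We ask how far the index can depend on the loss when these models are all correct. Consider smooth conditional laws with positive densities on a convex open set of covariates. If all quantiles are single-index, and all expectiles are single-index and nonconstant, then either one index carries the whole conditional law or the model is a linear location-scale model. A nonlinear link at one level therefore forces a common index at every level. Neither family alone has this effect. For levels in a band around the mean, the only exceptional mean links are the linear fractional ones. For weighted sums of general convex losses with smooth, nondegenerate expected scores, we give a local classification of how the index can move with the weights.

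*Keywords and phrases:* Single-index model, quantile regression, expectile regression, composite loss, location-scale model, variable selection.

## 1. Introduction

A single index reduces many covariates to one linear combination and leaves the link function free. In tail regression this reduction is carried out separately for each loss. One hopes to see which variables drive the centre of the response distribution and which drive its tails.

Fan, Härdle, Wang and Zhu [6] developed minimum average contrast estimation (MACE) for this purpose. Their loss covers quantiles, expectiles and weighted combinations, with weights chosen from the data as in [4]. For a single loss they restrict the conditional law at one level only. For a composite loss they assume an additive error independent of the covariates, so that all losses share one index. This leaves a natural question. *If the single-index model is correct for every loss in the family, can the index depend on the loss?*

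Single-index quantile regression at a given level is studied in [15] and [9]. Dimension reduction for a given functional is developed in [11] and [5], while [10] and [14] pool quantile or expectile directions to estimate the central subspace. Models with one index for the whole distribution appear in [2] and, for extreme expectiles, in [7]. Quantile and expectile losses are combined in [1].

The two families are known to be compatible in the linear location-scale model. There both are linear, with slopes that change with the level [8, 12]. In location-scale models the levels can also be matched independently of the covariates [16]; see [13] for the conversion of expectiles into quantiles. These are sufficient conditions. We know of no converse for unknown links.

One might expect many other solutions, since there is a free function and a free direction at every level. We show that, for smooth laws with nonconstant expectiles, there are none. The index is common to all levels or the model is linear location-scale. No monotonicity of the links, error structure or design distribution is assumed.

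The proof is geometric. At a fixed response value, the quantile and expectile levels define two families of hyperplanes in the covariate space. A differential identity connects the two families and forces the expectile hyperplanes, if they turn, to turn about a fixed axis. We then determine how this axis can move. All results concern population regression functions.

Section 2 fixes the notation and Section 3 states the theorems. Section 4 gives examples that show their limits. Section 5 draws consequences for variable selection and the choice of weights. Conditions and proofs are collected in Section 6.

## 2. Single Index Models for a Family of Losses

Let the covariate range over a nonempty convex open set $\mathcal X\subset\mathbb R^p$. Given $X=x$, the response has mean $\mu(x)$, distribution function $F(y,x)$ and density $f(y,x)$. The symbol $\nabla$ denotes the gradient in $x$.

A function on $\mathcal X$ is *single-index* if it equals $g(\beta^\top x)$ for some link $g$ and unit vector $\beta$. For a smooth nonconstant function, $\beta$ is unique up to sign.

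### 2.1. Regression functions

For convex losses $\rho_j$ and nonnegative weights, put $\rho_w=\sum_{j=1}^K w_j\rho_j$ and

$$m_w(x)=\arg\min_\theta \mathrm E\{\rho_w(Y-\theta)-\rho_w(Y)\mid X=x\}. \tag{2.1}$$

The model of [6] is correct for $\rho_w$ when $m_w$ is single-index. The check loss $u\{\tau-\mathbf 1(u<0)\}$ gives the quantile $Q(\tau,x)$. The loss $|\alpha-\mathbf 1(u<0)|u^2$ gives the expectile $e(\alpha,x)$, with $e(1/2,x)=\mu(x)$.

Write $\Pi(y,x)=\mathrm E\{(y-Y)_+\mid X=x\}$, so that $\Pi_y=F$. Put

$$\nu=y-\mu(x),\qquad \kappa(y,x)=\Pi(y,x)/\nu,\qquad k=\alpha/(2\alpha-1).$$

For $\alpha\ne1/2$, the first order condition for the expectile and differentiation of $\Pi=\nu\kappa$ give

$$y=e(\alpha,x)\iff\kappa(y,x)=k,\qquad\qquad F=\kappa+\nu\kappa_y. \tag{2.2}$$

This is a form of the inversion formula in [12]. In particular, the expectiles determine the law.

### 2.2. Two classes of laws

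All quantiles and expectiles are single-index in each of the following cases.

**(A) Common index.** The conditional law depends on $x$ only through $\beta^\top x$, for one vector $\beta$.

**(B) Linear location-scale.** The conditional law is that of

$$b_0+b^\top x+(c_0+c^\top x)\varepsilon. \tag{2.3}$$

Here $\varepsilon$ has a fixed law with mean zero, $b$ and $c$ are linearly independent, and $c_0+c^\top x>0$ on $\mathcal X$.

In (A) the links are free and the index is fixed. In (B) the links are affine and the index is proportional to $b+uc$, where $u$ is the corresponding quantile or expectile of $\varepsilon$.

## 3. Main Theorems

Condition 1, stated in Section 6.1, asks for a positive density inside the support and five continuous derivatives of $\Pi$ and $\mu$. The support may be unbounded and may vary with $x$.

**THEOREM 1.** *Assume Condition 1. Suppose that $Q(\tau,\cdot)$ is single-index for every $\tau\in(0,1)$, and that $e(\alpha,\cdot)$ is single-index and nonconstant for every $\alpha\in(0,1)$. Then exactly one of (A) and (B) holds.*

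Nonconstancy is the usual requirement for the index to be identified. It cannot be dropped, as Section 4.2 shows.

Much of the conclusion survives when only levels near the mean are modelled. For an open interval $J\subset(0,1)$ containing $1/2$, define the band

$$\mathcal B_J=\{(e(\alpha,x),x):\alpha\in J,\ x\in\mathcal X\}.$$

**THEOREM 2.** *Assume Condition 1. Suppose that $e(\alpha,\cdot)$ is single-index and nonconstant for $\alpha\in J$, and that every $Q(\tau,\cdot)$ whose graph meets $\mathcal B_J$ is single-index. Write $\mu(x)=g(\beta^\top x)$. Suppose that $g$ is not of the form*

$$g(z)=(c_0+c_1z)/(c_2+c_3z). \tag{3.1}$$

*Then every $e(\alpha,\cdot)$, $\alpha\in J$, has index $\beta$, and on $\mathcal B_J$ the function $F(y,x)$ depends on $x$ only through $\beta^\top x$.*

Both kinds of exception occur: affine links in (B), and the other linear fractional links in Section 4.3.

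We next vary the weights of an arbitrary composite loss. Let

$$\Psi_j(\theta,x)=\partial_\theta\mathrm E\{\rho_j(Y-\theta)-\rho_j(Y)\mid X=x\}.$$

Condition 2 asks that these expected scores be $C^3$, that the contrast have positive curvature at its minimum, and that $\nabla m_w\neq0$.

**THEOREM 3.** *Let $\mathcal W\subset(0,\infty)^K$ be open, and assume Condition 2. Suppose that $m_w$ is single-index, with index $\beta_w$, for every $w\in\mathcal W$. Then each point of a dense open subset of $\mathcal W\times\mathcal X$ has a neighbourhood on which one of the following holds.*

*(a) The index does not depend on $w$.*

*(b) The weights act through one scalar: $m_w(x)=M\{\phi(w),x\}$, with $M$ strictly monotone in $\phi$.*

*(c) We have $K\ge3$, and there are vectors $v_j$, functions $h_j$ and a nonvanishing function $\lambda$ such that*

$$\Psi_j(\theta,x)=\lambda(\theta,x)\{h_j(\theta)-v_j^\top x\},\qquad j=1,\dots,K. \tag{3.2}$$

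*Consequently $\sum_jw_jh_j\{m_w(x)\}=(\sum_jw_jv_j)^\top x$.*

In case (c) both the unnormalized index and the inverse link are linear in the weights.

## 4. Examples

Each example is defined on a small ball about a point $x_0$. We use the following construction. Let $\Pi_0$ belong to a law with mean $\mu_0$ and a smooth positive density inside its support. Let $\chi$ be a smooth cutoff with compact support in that interior. Suppose smooth functions $\tilde\Pi$ and $\mu$ reduce to $\Pi_0$ and $\mu_0$ at $x_0$, and set

$$\Pi(y,x)=\{1-\chi(y)\}\Pi_0\{y-\mu(x)+\mu_0\}+\chi(y)\tilde\Pi(y,x). \tag{4.1}$$

Near $x_0$ this is a compactly supported, $C^2$-small perturbation of a translate of $\Pi_0$. It therefore defines laws that have mean $\mu(x)$ and satisfy Condition 1.

### 4.1. One family of losses

Let $G(r,x)=g_r(\beta_r^\top x)$ be smooth, with $G(r,0)=0$. Suppose $G(r,x)=x_1$ for $r$ outside a compact subset of $(0,1)\setminus\{1/2\}$. Near $x=0$, the function $\Phi^{-1}(\tau)+G(\tau,x)$ increases in $\tau$, so it is a conditional quantile function.

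Similarly, let $e_0$ be the standard normal expectile function. Then $e_0(\alpha)+G(\alpha,x)$ is a conditional expectile function near $x=0$. Indeed, the $\Pi$ obtained from (2.2) is a compactly supported, $C^2$-small perturbation of that of $N(x_1,1)$.

Either family alone thus permits nonlinear links together with indices that span $\mathbb R^p$.

### 4.2. Constant links

Take a standard normal $\Pi_0$ and put $\Pi=\Pi_0+\sum_{l=1}^px_l\chi_l(y)$. Here the $\chi_l$ are smooth bumps supported on disjoint intervals. The mean is zero, and outside these intervals neither $\Pi$ nor $F$ depends on $x$.

Each quantile or expectile is therefore either constant, or stays in one interval and depends on one coordinate. All are single-index, yet the law involves all $p$ coordinates.

### 4.3. Omitting the extreme levels

Let $x=(t,s)$ be near $(1,0)$. In (4.1), start from the uniform law on $(0,2)$ and take

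$$\mu=1/t,\qquad\tilde\Pi=(ys+y^2/4)/t.$$

Given $\delta>0$, the cutoff and the ball can be chosen so that, for all levels in $[\delta,1-\delta]$,

$$Q(\tau,x)=2(\tau t-s),\qquad \frac{e(\alpha,x)}4+\frac{k}{e(\alpha,x)}=kt-s\quad(\alpha\neq1/2).$$

These functions and the mean are single-index and nonconstant. The index turns, although the mean link is nonlinear. Hence no compact range of levels suffices in Theorem 1. Affine changes of $t$ and $Y$ give, locally, every nonaffine link of the form (3.1).

### 4.4. Composite $L_1$-$L_2$ regression

For the loss $(1-w)|u|+wu^2$, the first order condition is

$$(1-w)\{F(\theta,x)-1/2\}+w\{\theta-\mu(x)\}=0.$$

Let $v(w)$ be any smooth curve in $\mathbb R^p$, defined on a neighbourhood of $[0,1]$. Put $m_w(x)=w/4+v(w)^\top x$ and $\mu=m_1$, and prescribe

$$F\{m_w(x),x\}=\frac12+\frac w4+w\,\frac{\{v(1)-v(w)\}^\top x}{1-w}.$$

The last quotient is smooth at $w=1$. At $x=0$ the prescription is $F(y)=1/2+y$ near $[0,1/4]$, which extends to a smooth law with mean $1/4$. Integrating in $y$ and applying (4.1) realizes the functions $m_w$.

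So this composite model can be correct for all weights while the index follows an arbitrary smooth curve. This is case (b) of Theorem 3.

### 4.5. Composite quantile regression

Use check losses at distinct levels $\tau_j$, with offsets $b_j=\Phi^{-1}(\tau_j)$. For any vectors $v_j$, let

$$F(y,x)=\Phi(y)-\sum_j\chi_j(y)v_j^\top x,$$

where the $\chi_j$ are disjoint smooth bumps equal to one near $b_j$. Near $(\theta,x)=(0,0)$ we get $\Psi_j=\Phi(\theta+b_j)-\tau_j-v_j^\top x$. Thus case (c) occurs with arbitrary $v_j$.

## 5. Application

### 5.1. Variables that act only in the tail

In [6] a nonlinear link and a sparse index are fitted at the 5% level to measure systemic risk. It is tempting to read the selected firms as risk factors specific to that tail. Theorem 1 limits this reading.

**COROLLARY 1.** *Under the assumptions of Theorem 1:*

*(i) The conditional law depends on at most two linear combinations of $x$.*

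*(ii) If one quantile or expectile link is not affine, then (A) holds.*

*(iii) Suppose the law involves exactly $q$ coordinates of $x$. Then every nonconstant quantile or expectile involves all $q$ of them, apart from at most $q$ levels of each kind.*

For example, suppose a variable enters a tail expectile but is absent on an interval of central expectile levels. Under Condition 1 and nonconstancy, the single-index model must then be wrong for some quantile or expectile loss.

### 5.2. Choosing the weights

Selecting weights by their asymptotic variance presupposes that they all estimate the same index. Sections 4.4 and 4.5 show that correct specification for all weights does not ensure this. For the full quantile and expectile family it does.

**COROLLARY 2.** *Assume Condition 1 and that no expectile is constant. Then $m_w$ is single-index for every nonzero, nonnegative finite combination of check and expectile losses if and only if (A) holds.*

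## 6. Appendices

### 6.1. Proof of the main theorems

**Condition 1.** Each conditional law has a finite mean and a continuous distribution function. The set $\{(y,x):0<F(y,x)<1\}$ is open. On this set $\Pi$ is $C^5$ and $f>0$. The mean $\mu$ is $C^5$.

**Condition 2.** For every $(w,x)\in\mathcal W\times\mathcal X$, the minimizer $m_w(x)$ exists and the $\Psi_j$ are $C^3$ near $(m_w(x),x)$. At this point $\sum_jw_j\partial_\theta\Psi_j>0$. Moreover $\nabla m_w(x)\ne0$.

Until the proof of Theorem 3 we assume Condition 1 and the single-index and nonconstancy hypotheses of Theorem 2. We place no restriction on $g$. Theorem 1 corresponds to $J=(0,1)$.

The expectile level of a point $(y,x)$ is $A=\Pi/(2\Pi-\nu)$. It satisfies

$$A_y=\{F(\Pi-\nu)+(1-F)\Pi\}/(2\Pi-\nu)^2>0,$$

so $e$ is $C^5$. Put $\Omega=\{(\alpha,x)\in J\times\mathcal X:\nabla e\ne0\}$. This open set meets every level in $J$. The index of $e(\alpha,\cdot)$ is locally $\pm\nabla e/\|\nabla e\|$, so it can be chosen as a $C^4$ unit vector $\gamma(\alpha)$ on $J$.

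Near a point of $\Omega$ we can invert the link and obtain a *chart*

$$y=e(\alpha,x)\iff\gamma(\alpha)^\top x=h(\alpha,y),\qquad h\in C^4,\quad h_y\neq0.$$

Substituting $\alpha=A(y,x)$ and differentiating in $x$ gives $\gamma+(\gamma'^\top x-h_\alpha)\nabla A=0$. Hence

$$\gamma'^\top x-h_\alpha\ne0. \tag{6.1}$$

Restrict $x$ to a plane with coordinates $(t,s)$ and fix $y$. Since the quantiles are single-index, each point in the band lies inside a segment on which $F(y,\cdot)$ is constant. Therefore

$$\mathcal C(F)\overset{\rm def}=F_s^2F_{tt}-2F_sF_tF_{st}+F_t^2F_{ss}=0. \tag{6.2}$$

The same equation holds in any projective coordinates, because these preserve segments. It is the classical equation for straight level curves; see [3] for the geometry of families of lines.

**LEMMA 1.** *Let $a(k),H(k)$ be $C^3$ and let $\omega(k),\nu(t)$ be $C^2$, for $(k,t)$ in an open rectangle. Put $t_*=-H'/a'$ and $T=t-t_*(k)$, and assume that $a',\omega,\nu,T$ never vanish. Regard*

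$$F=k+\nu(t)\omega(k)/T$$

*locally as a function of $(t,s)$ through $s=a(k)t+H(k)$. If $\mathcal C(F)=0$, then $t_*$ is constant.*

PROOF. Let $D$ denote differentiation in $t$ at fixed $k$. Then $\partial_s=(a'T)^{-1}\partial_k$ and

$$\mathcal C(F)=F_s^2\,D^2F-2F_s\,DF\,DF_s+(DF)^2F_{ss}.$$

For fixed $k$, each factor is a polynomial in $1/T$ whose coefficients are affine in $(\nu,\nu',\nu'')$. With $r=t_*'/a'$, the highest order terms are

$$DF:\ -\frac{\nu\omega}{T^2},\qquad D^2F:\ \frac{2\nu\omega}{T^3},\qquad F_s:\ \frac{r\nu\omega}{T^3},\qquad DF_s:\ -\frac{3r\nu\omega}{T^4},\qquad F_{ss}:\ \frac{3r^2\nu\omega}{T^5}.$$

The coefficient of $T^{-9}$ in $\mathcal C(F)$ is thus $(2-6+3)r^2\omega^3\nu^3$. Multiplying $\mathcal C(F)=0$ by $T^8/\nu^3$ gives

$$\frac{r(k)^2\omega(k)^3}{t-t_*(k)}=\frac{P_k(t,\nu,\nu',\nu'')}{\nu^3},$$

where $P_k$ is a polynomial of degree at most 11. As $k$ varies, the right side stays in one finite-dimensional space of functions of $t$.

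If $r\neq0$ somewhere, this space contains $1/(t-c)$ for infinitely many $c$. These functions are linearly independent, which is a contradiction. $\square$

The last step is the dimension count familiar from the Nullstellensatz over uncountable fields.

**LEMMA 2.** *Either $\gamma$ is constant on $J$, or $\gamma'$ never vanishes and $\gamma(J)$ lies in a two-dimensional subspace. In the second case every chart has the form $h(\alpha,y)=\gamma(\alpha)^\top V(y)$, with $V(y)$ in that subspace.*

PROOF. Fix a chart and a value $y$, and put $\Gamma(\alpha)=(\gamma,h)\in\mathbb R^{p+1}$. We claim that $\Gamma,\Gamma',\Gamma''$ are linearly dependent wherever $\gamma'\neq0$.

First take such a level $\alpha_0$ at which $\gamma(\alpha_0)$ is not parallel to $\gamma(1/2)$. Let $x_0$ be a point of the chart with $e(\alpha_0,x_0)=y$. Choose $u\perp\gamma(1/2)$ with $\gamma(\alpha_0)^\top u\neq0$, and let $v=\gamma'(\alpha_0)$.

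For $x_1$ near $x_0$, consider the plane $x=x_1+tv+su$. On it $\mu$ depends only on $t$. The level lines of $\kappa$ are $s=a(k)t+H(k,y)$, where

$$a=-\frac{\gamma^\top v}{\gamma^\top u},\qquad H=\frac{h-\gamma^\top x_1}{\gamma^\top u}.$$

Locally $a'\ne0$, and $a't+H_k=1/\kappa_s\neq0$. By (2.2), $F$ has the form in Lemma 1 with $\omega=-H_y/a'$. Hence $H_k/a'$ does not depend on $k$.

This holds for an open set of $x_1$. Therefore the $k$-derivative of $\Gamma/(\gamma^\top u)$ is $a'$ times a fixed vector, which proves the claim at $\alpha_0$. The excluded levels are isolated in $\{\gamma'\ne0\}$, so the claim extends to them by continuity.

On an interval where $\gamma'\neq0$, the vectors $\gamma,\gamma'$ are independent. By the claim, $E=\operatorname{span}(\Gamma,\Gamma')$ is constant there, and the projection $(\gamma,h)\mapsto\gamma$ is injective on $E$.

Suppose a component of $\{\gamma'\ne0\}$ has an endpoint $\alpha_1\in J$. Use a chart at a point of $\Omega$ with level $\alpha_1$. By continuity $\Gamma'(\alpha_1)\in E$. Since $\gamma'(\alpha_1)=0$, injectivity gives $h_\alpha=0$, contrary to (6.1).

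Thus $\{\gamma'\neq0\}$ is empty or equals $J$. In the latter case $\operatorname{span}(\gamma,\gamma')$ is constant, and $E$ is the graph of a linear function on it. This linear function defines $V(y)$. $\square$

If $\gamma$ is constant, (2.2) gives the conclusion of Theorem 2, and it gives (A) when $J=(0,1)$. **From now on assume that $\gamma'$ never vanishes.**

By (2.2), $F$ in the band depends only on the projection of $x$ onto the subspace of Lemma 2. The projected domain is convex and open, and locally it can be identified with a planar section of $\mathcal X$. We may therefore take $p=2$, with affine coordinates $(t,s)$ in which $\mu=\mu(t)$.

At height $y$, all expectile level lines in a chart pass through the *vertex* $V=(t_*,s_*)$. The equations $\gamma^\top V=h$ and $\gamma'^\top V=h_\alpha$ define $V$ as a continuous function on $\Omega$. In each chart it depends only on $y$, and it is $C^4$ because two fixed levels determine it. By (6.1), $V\neq x$. Dots will denote derivatives in $y$.

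Call a level *regular* if its level lines are not parallel to the $s$-axis. The other levels, including $1/2$, are isolated. At a regular level put

$$T=t-t_*\ne0,\qquad S=s-s_*,\qquad a=S/T,\qquad z=1/T.$$

The slope $a$ depends only on $\alpha$ and has nonzero derivative. We may thus write $k=k(a)$ locally, with $k'\ne0$. Formula (2.2) becomes

$$F=k(a)+W(a)N(z),\qquad W=k'(a)(a\dot t_*-\dot s_*),\qquad N=\frac\nu T=z\{y-\mu(t_*+1/z)\}. \tag{6.3}$$

Here $W\neq0$ because $\kappa_y\ne0$. For fixed $y$, the pair $(a,z)$ is a projective coordinate system. Substituting (6.3) in (6.2) and dividing by $W$ gives

$$(k'+W'N)^2N''=N'^2\{2W'(k'+W'N)-W(k''+W''N)\}. \tag{6.4}$$

Primes on $k,W$ refer to $a$, and primes on $N$ refer to $z$.

**LEMMA 3.** *The function $\mu(t)$ is a polynomial of degree at most two, or has the form $c_0+c_1t+C/(t-t_1)$.*

PROOF. Take $x_0=(t_0,s_0)$ with $\mu'(t_0)\mu''(t_0)\ne0$, and a chart at $(1/2,x_0)$. The vertex lies on the level line of the mean, so $t_*$ is the local inverse of $\mu$. Fix $y=\mu(t_0)$. Then $T=t-t_0$, $\dot t_*=1/\mu'(t_0)$, and $S\neq0$ near $x_0$.

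The variable $c=T/S$ is a $C^4$ coordinate for levels near $1/2$, and $1/k$ has a simple zero at $c=0$. Thus $k=\eta(c)/c$ with $\eta\in C^3$ and $\eta(0)\ne0$. Also $k'(a)=\eta-c\eta'$. With $\eta_1=\{\eta(c)-\eta(0)\}/c$, formula (6.3) reads

$$F=S\varphi(T)+\Xi(T/S,T),$$

where

$$\varphi=\eta(0)(1+\dot t_*N)/T,\qquad \Xi=\eta_1(1+\dot t_*N)-\eta'\dot t_*N-(\eta-c\eta')\dot s_*N.$$

Since $N=-\{\mu(t_0+T)-\mu(t_0)\}/T$, both $\varphi$ and $\Xi$ are $C^2$ near zero. Moreover

$$\varphi(T)=-\frac{\eta(0)}{\mu'}\Big\{\frac{\mu''}2+\frac{\mu'''}6T+\frac{\mu''''}{24}T^2+o(T^2)\Big\},$$

with the derivatives of $\mu$ taken at $t_0$.

On $T=0$ we have $F_s=\varphi(0)$ and $F_{ss}=0$. There $\mathcal C(F)$ is a Laurent polynomial in $S$, and its coefficient of $S$ is $\varphi(\varphi\varphi''-2\varphi'^2)$ evaluated at zero. It vanishes on an interval and $\varphi(0)\ne0$. Hence

$$3\mu''\mu''''=4\mu'''^2.$$

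By continuity this holds wherever $\mu''\ne0$. It says that $|\mu''|^{-1/3}$ is affine on each component of $\{\mu''\neq0\}$. So $\mu''$ cannot tend to zero at an interior endpoint of a component. Either $\mu''\equiv0$, or $\mu''$ is everywhere the inverse cube of an affine function. Integrating twice proves the lemma. $\square$

We extend $\mu$ as a rational function.

**LEMMA 4.** *Suppose $\mu$ is not affine. At a point of $\Omega$ with regular level, if $t_*$ is not a pole of $\mu$, then $\mu(t_*)=y$ and $k''=0$.*

PROOF. By Lemma 3,

$$N=dz+n_0+C_1/(z-z_1),\qquad d=y-\mu(t_*),\quad C_1\neq0.$$

So (6.4) is an identity of rational functions and holds for complex $z$ as well. If $d\neq0$, then $N$ has two critical points, with distinct values and with $N''\ne0$. Equation (6.4) gives $k'+W'N=0$ at both. This forces $k'=0$, which is impossible.

Hence $d=0$ and $N''=2N'^2/(N-n_0)$. For all $n$, and all $a$ in an interval, we obtain

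$$2(k'+W'n)^2=(n-n_0)\{2W'(k'+W'n)-W(k''+W''n)\}.$$

Taking $n=n_0$ gives $k'=-n_0W'$, and so $k''=-n_0W''$. Comparing the coefficients of $n^2$ gives $WW''=0$. Therefore $k''=0$. $\square$

**Proof of Theorem 2.** We must show that a turning index forces (3.1). Suppose $\mu$ is not affine, and use a chart at $(1/2,x_0)$ with $\mu'(t_0)\neq0$.

By Lemma 4, $k$ is affine in $a$ for levels just above $1/2$. After replacing $s$ by a linear combination of $s$ and $t$, we may assume $k=a$ there. Then $\Pi=SN$ and $\mu(t_*)=y$. A shift of $t$ leaves two cases.

*Case 1: $\mu=c_0+c_1t+C/t$.* Here $N=C/(tt_*)-c_1$. The level line $F=\Pi_y=\tau$ has normal

$$(\tau-c_1\dot s_*,\ C\dot t_*/t_*^2).$$

Since $F_s\ne0$, the pairs $(\tau,y)$ fill an open set. For fixed $\tau$ the direction of the normal cannot depend on $y$. Hence $C\dot t_*/t_*^2=C/(c_1t_*^2-C)$ is locally constant. This gives $c_1=0$, so (3.1) holds.

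*Case 2: $\mu=c_0+Ct^2$.* Here $N=-C(t+t_*)$ and $\dot t_*=1/(2Ct_*)$. The level lines of $F$ have normal $(\dot s_*,-\dot t_*)$, so the same argument gives $\dot s_*=b\dot t_*$ for a constant $b$. Consequently

$$F=b+(bT-S)/(2t_*),$$

and $bT-S$ does not depend on $y$. Differentiate in $y$ and let $y\downarrow\mu(t_0)$ at $x_0$. We find $f=S/(4Ct_0^3)$ and $\Pi=-2Ct_0S$. Their product is negative, whereas both are positive. This case cannot occur. $\square$

**Proof of Theorem 1.** Now $J=(0,1)$, and we must derive (B) from $\gamma'\neq0$.

For $x=(t,s)$ with $\mu'(t)\ne0$, let $(1/2,\alpha_x)$ be the maximal interval of regular levels on which $(\alpha,x)\in\Omega$. Call it the *path above $x$*. Along the path, $t_*$ is a $C^4$ function of $y=e(\alpha,x)$. It starts at $t$ and initially satisfies $\mu(t_*)=y$.

*Step 1: the mean is affine.* Suppose it is not. Replacing $Y$ by $-Y$ if necessary, assume $\mu''>0$. Fix $t_0$ with $\mu'(t_0)\neq0$, and consider the path above any $x=(t_0,s)$.

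By Lemma 4, $\mu(t_*)=y$ until $t_*$ reaches a pole of $\mu$. Since $y$ is finite at every level, no pole is reached. Thus $t_*$ stays on the convex branch containing $t_0$. Lemma 4 also gives $k=\lambda_1a+\lambda_0$ along the path, with $\lambda_1\ne0$. These constants do not depend on $s$, because $k$ and $a$ depend only on $\alpha$. Therefore

$$\Pi_s=\nu\kappa_s=-\lambda_1\frac{\mu(t_*)-\mu(t_0)}{t_*-t_0}.$$

The difference $t_*-t_0$ never vanishes on the path, so it keeps its initial sign, that of $\mu'(t_0)$. By convexity,

$$|\Pi_s|\ge|\lambda_1\mu'(t_0)|>0, \tag{6.5}$$

and the sign of $\Pi_s$ is the same for all $s$ and all levels on the path.

If $\alpha_x<1$, then $a$ has a finite limit at $\alpha_x$, and $\kappa_s$ has a nonzero limit. The level $\alpha_x$ is then regular and $(\alpha_x,x)\in\Omega$, contrary to maximality. So (6.5) holds for every $y>\mu(t_0)$ inside the support.

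Define

$$L(\tau,x)=\int_0^\tau Q(u,x)\,du=\tau Q(\tau,x)-\Pi\{Q(\tau,x),x\}.$$

Then $L_s=-\Pi_s(Q,x)$. Take a segment $\{t_0\}\times[s_1,s_2]\subset\mathcal X$ with $s_1<s_2$. For $\tau$ near one, $Q(\tau,\cdot)>\mu(t_0)$ on the whole segment. Hence

$$|L(\tau,t_0,s_2)-L(\tau,t_0,s_1)|\ge|\lambda_1\mu'(t_0)|(s_2-s_1).$$

As $\tau\to1$, both terms on the left tend to $\mu(t_0)$. This contradiction shows that $\mu$ is affine. We rescale and shift $t$ so that $\mu=t$.

*Step 2: $t_*=y$ on every path.* Now $N=(y-t_*)z-1$. Consider a point of a path, at height $y_0$, where $t_*\ne y$. Nearby $N'\ne0$ and $N''=0$, so (6.4) gives

$$2W'k'=Wk'',\qquad 2W'^2=WW''. \tag{6.6}$$

By the first equation, $W^2/k'=k'(a)(a\dot t_*-\dot s_*)^2$ does not depend on $a$. Hence $\dot V(y)=\zeta(y)\dot V(y_0)$ for a scalar function $\zeta$, and $W=\zeta(y)W_0(a)$.

Together the equations (6.6) say that $1/W_0$ and $k/W_0$ are affine in $a$. Write them as $p_0+p_1a$ and $q_0+q_1a$. Since $k$ is nonconstant, $(p_1,q_1)\ne(0,0)$. By (6.3) the line $F=\tau$ is

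$$\zeta\,(y-t_*)=(\zeta+\tau p_0-q_0)T+(\tau p_1-q_1)S.$$

The pairs $(\tau,y)$ fill an open set, because $F_z\neq0$. For fixed $\tau$ the direction of this line does not depend on $y$. Choosing $\tau$ with $\tau p_1\ne q_1$ gives $\dot\zeta=0$, and thus $\ddot t_*=0$.

Along a path, the second derivative of $t_*(y)-y$ therefore vanishes wherever the function is nonzero. It also vanishes in the interior of the zero set. By continuity it vanishes throughout. The function is initially zero, so $t_*\equiv y$.

*Step 3: $\Omega=(0,1)\times\mathcal X$.* Let $\alpha_1$ be the first nonregular level above $1/2$, or $1$ if there is none. On a path, $\kappa_s=k'(a)/(t-y)$. This has a nonzero limit at every level in $(1/2,\alpha_1)$. Hence $\alpha_x=\alpha_1$ for every $x$.

If $\alpha_1<1$, choose $x$ with $(\alpha_1,x)\in\Omega$. At that point $t_*=y$ by continuity. Also $t_*=t$, since the level line is parallel to the $s$-axis and contains $V$. Thus $e(\alpha_1,x)=\mu(x)$, which is impossible.

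The same arguments apply below $1/2$. So $\nabla e\ne0$ and $t_*=y$ everywhere.

*Step 4: quantile and expectile surfaces coincide.* We now have $N=-1$. By (6.3), $F=k-W$ depends on $x$ only through $a$. Thus $\nabla F$, evaluated at $y=e(\alpha,x)$, is a multiple of $\gamma(\alpha)$. By continuity this includes $\alpha=1/2$.

Let $\mathcal U$ be the open set of $(\alpha,x)$ at which $\nabla F\ne0$. It is nonempty, since otherwise all quantiles, and hence the mean, would be constant.

Take a point of $\mathcal U$ and the quantile surface through it. Near that point its index is $\pm\gamma(\alpha)$, where $\alpha$ is the expectile level along the surface. The index is constant and $\gamma'\neq0$, so this level is locally constant. The two surfaces agree locally, and therefore

$$\nabla F=-f\,\nabla e\quad\text{on }\mathcal U.$$

This identity extends to the closure of $\mathcal U$ in $(0,1)\times\mathcal X$, where its right side is nonzero. Hence $\mathcal U$ is both open and closed, and so is the whole set. It follows that $F\{e(\alpha,x),x\}=\tau(\alpha)$ does not depend on $x$.

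*Step 5: the law is linear location-scale.* By (2.2), for $\alpha\ne1/2$,

$$\partial_\alpha\log|e(\alpha,x)-\mu(x)|=\frac{dk/d\alpha}{\tau(\alpha)-k}.$$

The right side does not depend on $x$. Fix $x_0$ and put $u(\alpha)=e(\alpha,x_0)-\mu(x_0)$. The ratio $\{e(\alpha,x)-\mu(x)\}/u(\alpha)$ is constant in $\alpha$ on each side of $1/2$. Both constants equal $e_\alpha(1/2,x)/e_\alpha(1/2,x_0)$, which we call $\sigma(x)>0$. Thus

$$e(\alpha,x)=t+\sigma(x)u(\alpha).$$

Since expectiles determine the law, it is the law of $t+\sigma(x)\varepsilon$, where $\varepsilon$ has the centred law at $x_0$.

Differentiation along an expectile level line gives $1+u(\alpha)\{\sigma_t+a(\alpha)\sigma_s\}=0$. Two levels with different slopes show that $\nabla\sigma$ is constant. Finally $\sigma_s\ne0$, because the index turns. This is (B), and it excludes (A). $\square$

**Proof of Theorem 3.** Locally $m_w(x)$ is $C^3$ in $(w,x)$, and $\beta_w=\nabla m_w/\|\nabla m_w\|$ is $C^2$. It suffices to find a neighbourhood of type (a), (b) or (c) inside any given nonempty open set.

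If $d_w\beta\equiv0$ there, we have (a). Otherwise shrink the set so that $d_w\beta\ne0$. Then $d_wm$ cannot vanish identically, and we may also assume $d_wm\ne0$.

Suppose $\ker d_wm\subset\ker d_w\beta$ at every point. Let $\phi(w)$ be a coordinate of $\beta_w$ with nonzero differential. Then $d_wm$ is locally a nonzero multiple of $d\phi$, which gives (b).

It remains to consider a point $(w^0,x_0)$ where this inclusion fails. Put $\theta_0=m_{w^0}(x_0)$. The vector $\Psi=(\Psi_j)$ is proportional to $d_wm$, so we may assume $\Psi_K\neq0$. For fixed $\theta$ near $\theta_0$, define

$$R_u(x)=\sum_{j<K}u_j\Psi_j(\theta,x)/\Psi_K(\theta,x).$$

For $u$ in a small ball about $(w_1^0,\dots,w_{K-1}^0)$, the level set $\{R_u=-w_K\}$ is locally $\{m_{(u,w_K)}=\theta\}$. It is therefore a piece of a hyperplane, and $n_u=\nabla R_u$ is a nonzero multiple of $\beta_{(u,w_K)}$. Failure of the inclusion means that the direction of $n_u$ varies with $u$. Thus the $n_u$ span at least two dimensions, at $(\theta_0,x_0)$ and nearby.

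We now use the differential form of the classical argument that maps preserving lines are projective. The Hessian of $R_u$ vanishes as a quadratic form on $n_u^\perp$. So there is a vector $\xi_u(x)$ with

$$\nabla^2R_u=n_u\xi_u^\top+\xi_un_u^\top. \tag{6.7}$$

Take $u,u'$ with independent gradients, and apply the vanishing property to $ru+(1-r)u'$ for $0<r<1$. It shows that the linear form $\xi_u-\xi_{u'}$ vanishes on $\{rn_u+(1-r)n_{u'}\}^\perp$. Two values of $r$ give $\xi_u=\xi_{u'}$. A pair with dependent gradients can be compared with a third. Hence $\xi_u=\xi$ is a single $C^1$ vector field, and (6.7) extends to all $u$ by linearity.

Put $\Sigma_{il}=\partial_l\xi_i-\xi_i\xi_l$. Differentiate (6.7) and use the symmetry of third derivatives. With $n=n_u$, the trilinear form

$$n(\mathbf a)\Sigma(\mathbf b,\mathbf c)+n(\mathbf b)\Sigma(\mathbf a,\mathbf c)$$

is symmetric. For $\mathbf a,\mathbf b\in n^\perp$ and $n(\mathbf c)=1$, this gives

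$$\Sigma(\mathbf a,\mathbf b)=0,\qquad\Sigma(\mathbf a,\mathbf c)=2\Sigma(\mathbf c,\mathbf a).$$

As $u$ varies, the hyperplanes $n_u^\perp$ cover an open set. The first identity thus makes $\Sigma$ antisymmetric, and both together give $\Sigma=0$.

Consequently $\xi=-\nabla\log\ell$ locally, for a positive function $\ell$ with $\nabla^2\ell=-\ell\Sigma=0$. By (6.7), $\nabla^2(\ell R_u)=0$ as well. Hence

$$\Psi(\theta,x)=\lambda(\theta,x)\{h(\theta)-B(\theta)^\top x\},\qquad\lambda=\Psi_K/\ell,$$

for a vector $h(\theta)$ and a $p\times K$ matrix $B(\theta)$.

For all $(\theta,w)$ near $(\theta_0,w^0)$, the level set $\{m_w=\theta\}$ passes near $x_0$. So $B(\theta)w$ is a nonzero multiple of $\beta_w$, and hence of $B(\theta_0)w$. The matrix $B(\theta_0)$ has rank at least two. Compare two weights having independent images with their midpoint; this shows that the multiple does not depend on $w$.

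Thus $B(\theta)$ is a scalar multiple of $B(\theta_0)$. Absorbing the scalar into $\lambda$ and $h$ gives (3.2). Since the $n_u$ span at least two dimensions, $K\ge3$. $\square$

### 6.2. Application

**Proof of Corollary 1.** Parts (i) and (ii) follow at once from Theorem 1. In case (A), every nonconstant regression function has the support of $\beta$. In case (B), the slope is $b+uc$, with $u$ strictly increasing in the level. A coordinate with $(b_l,c_l)\neq(0,0)$ therefore vanishes at no more than one level of each kind. $\square$

**Proof of Corollary 2.** Sufficiency of (A) is immediate. For necessity, Theorem 1 leaves only (B) to exclude. Write the law as $\mu+\sigma\varepsilon$, let $F_0$ be the distribution function of $\varepsilon$, and choose $\tau\ne F_0(0)$.

Add $w/2$ times the squared loss to the check loss at $\tau$. The regression function is $\mu+\sigma u(w\sigma)$, where $u(r)$ solves

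$$F_0\{u(r)\}-\tau+ru(r)=0.$$

Put $\psi(r)=ru(r)$, which is bounded by one in absolute value. It is differentiable, since $u(r)$ lies between $0$ and $F_0^{-1}(\tau)$. The gradient of the regression function is $b+\psi'(w\sigma)c$.

If this gradient has a fixed direction for each $w>0$, then $\psi'$ is locally constant on $(0,\infty)$. So $\psi$ is affine and bounded, and hence equals a constant $\psi_0$. Then $F_0(\psi_0/r)=\tau-\psi_0$ for all $r>0$. Since $F_0$ is strictly increasing near zero, $\psi_0=0$. This gives $\tau=F_0(0)$, a contradiction. $\square$
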